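\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\title{A short proof of energy decay for wave/beam transmission systems
with a local Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string and an Euler--Bernoulli beam are joined end to end, with fixed outer
ends and zero beam slope at the junction. One of them carries a Kelvin--Voigt
damping on an interior subinterval, where the coefficient lies between two
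positive constants. Hassine showed that neither of the two resulting systems is
exponentially stable, and that for data in the domain of the generator the
energy norm is $O(t^{-1})$. We give a short direct proof of both theorems, based
on one interpolation inequality in the damped interval and on scalar first-order
equations outside it. The coefficient need only be measurable. The proof gives
the better rates $t^{-4/3}$ for a damped beam and $t^{-2}$ for a damped string,
and we show that these exponents are optimal.
\end{abstract}

\section{Introduction and motivation}

An elastic structure occupies the interval $(0,L)$. A point $l$ divides it into
a string $S$ and a beam $B$, and a segment $I=(\alpha,\beta)$ with
$0<\alpha<\beta<l<L$ is viscoelastic. The Kelvin--Voigt coefficient $D$ satisfies
\begin{equation}\label{D}
D\in L^\infty(0,L),\qquad D\geq c_0>0\ \text{ on } I,\qquad D=0\ \text{ outside } I .
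\end{equation}
We write primes for derivatives in $x$, dots for derivatives in $t$, and
$u_S,u_B$ for the restrictions of the displacement $u$. The motion is governed by
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot u-(u'+D\dot u')'=0&\text{in } S\times(0,+\infty),\\
\ddot u+(u''+D\dot u'')''=0&\text{in } B\times(0,+\infty),\\
u_S=u_B,\quad u_S'+u_B'''=0&\text{at } x=l,\\
u_B'=0&\text{at both ends of } B,\\
u=0&\text{at } x=0\text{ and } x=L,\\
u=u^0,\quad \dot u=u^1&\text{at } t=0 .
\end{array}\right.
\end{equation}
There are two configurations:
\[
\begin{array}{lll}
\text{Case 1 (damped beam):}& B=(0,l),& S=(l,L);\\
\text{Case 2 (damped string):}& S=(0,l),& B=(l,L).
\end{array}
\]
In both, the energy
\[
E(t)=\frac12\left(\int_0^L|\dot u|^2\,\ud x+\int_S|u'|^2\,\ud x+\int_B|u''|^2\,\ud x\right)
\]
is nonincreasing, and the problem is to find how fast it tends to zero. All
polynomial rates below refer to data in the domain of the generator.

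For a single component, Liu and Liu \cite{LL} found that a discontinuous local
damping of this type stabilizes a beam exponentially, but not a string. For the
string with piecewise constant coefficients, the optimal decay of $E^{1/2}$ is
$t^{-2}$ \cite{ARSVZ}. The coupled system \eqref{sys} was studied by Hassine
\cite[Theorems 2.1 and 2.2]{Ha}. His theorems state, in both cases, that
$E^{1/2}=O(t^{-1})$ and that exponential stability fails. In Case 2 he assumes
$D$ continuous on $I$, and his proofs of non-exponential stability take $D$
constant on $I$.

The closest later work known to us is that of Akil, Issa and Wehbe \cite{AIW}.
They treat a fractional damping of order $s\in(0,1)$, with a piecewise constant
coefficient and zero bending moment at the junction. They obtain
$E^{1/2}=O(t^{-1/(3-s)})$ for a damped beam and $E^{1/2}=O(t^{-2/(2-s)})$ for a
damped string. They also observe that the latter rate persists under the zero
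slope condition, and that it improves on Hassine's as $s\to1$. Both \cite{Ha}
and \cite{AIW} estimate the resolvent through a succession of multiplier
identities, with a separate argument for each configuration.

We prove Hassine's two theorems under \eqref{D} alone, with the rates $t^{-4/3}$
in Case 1 and $t^{-2}$ in Case 2. The second exponent is the one anticipated in
\cite{AIW}; we know of no earlier source for the first.

Several ingredients are borrowed. As in \cite{Ha,AIW}, decay is deduced from a
resolvent bound by the theorem of Borichev and Tomilov \cite{BT}, and values at
the interfaces are estimated by interpolation. The auxiliary function of
Lemma~\ref{damped}, the factorization of the undamped equations into first-order
ones, and the use of a sinusoidal force on the string all appear in \cite{Ha}
and go back to \cite{LL}. The simplification comes from three points.
\begin{itemize}
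\item One interpolation inequality, applied to the auxiliary function at the
right length scale, gives every value at $\alpha$ and $\beta$ that is needed, in
both cases.
\item One lemma treats all the undamped beam segments. It replaces the
multiplier identities and the contradiction argument. Since it is not restricted
to high frequencies, no separate study of the imaginary spectrum is required.
\item The same estimates show that the string is almost fixed at an interior
point. Non-exponential stability then follows from an integration by parts,
without solving the transmission problem.
\end{itemize}

Section~\ref{s2} contains the setting and the statements, and Section~\ref{s3}
the estimates common to both cases. Sections~\ref{s4} and~\ref{s5} derive the two
decay rates. Section~\ref{s6} rules out exponential stability and ends with the
optimality of the exponents, which is not needed for the two theorems.

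\section{Preliminaries and main results}\label{s2}

Put $\Lambda u=u'$ on $S$ and $\Lambda u=u''$ on $B$. The energy space is the
complex Hilbert space $\cH=V\times L^2(0,L)$, where
\[
V=\{u\in H^1_0(0,L):\ u_B\in H^2(B),\ u_B'=0\text{ on }\partial B\},\qquad
\|(u,v)\|^2=\|\Lambda u\|_{L^2}^2+\|v\|_{L^2}^2 .
\]
To $U=(u,v)\in V\times V$ we associate the function
\[
\sigma=\Lambda u+D\Lambda v ,
\]
which is the stress on $S$ and the bending moment on $B$. System \eqref{sys}
reads $\dot U=\cA U$, with
\begin{gather*}
\cD(\cA)=\{U\in V\times V:\ \sigma_S\in H^1(S),\ \sigma_B\in H^2(B),\
\sigma_S(l)+\sigma_B'(l)=0\},\\
\cA U=(v,z),\qquad z=\sigma'\ \text{ on } S,\qquad z=-\sigma''\ \text{ on } B .
\end{gather*}
The domain carries the graph norm. In Case $j$ we also write $\cA_j$ for $\cA$.
These are the operators of \cite{Ha}. (The condition $u_B'(l)=0$ is missing from
the displayed definition of $V_1$ there, but it is part of the system and is
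used in the proofs.)

\begin{pro}\label{wp}
The operator $\cA$ generates a $C_0$-semigroup of contractions on $\cH$, and
$0\in\rho(\cA)$.
\end{pro}

\begin{proof}
Let $U\in V\times V$ and $z\in L^2(0,L)$. Then $U\in\cD(\cA)$ and $\cA U=(v,z)$
if and only if
\[
(z,\varphi)_{L^2}=-(\sigma,\Lambda\varphi)_{L^2}\qquad\text{for all }\varphi\in V .
\]
Indeed, the only boundary term in the integration by parts is
$\pm(\sigma_S(l)+\sigma_B'(l))\overline{\varphi(l)}$. For the converse, take
first $\varphi\in C_c^\infty(S\cup B)$ and then $\varphi$ with $\varphi(l)\ne0$.
The choice $\varphi=v$ gives
\begin{equation}\label{diss}
\re\langle\cA U,U\rangle=-\int_I D|\Lambda v|^2\,\ud x\leq0 .
\end{equation}
The equation $\cA U=(f,g)$ means that $v=f$ and
$(\Lambda u,\Lambda\varphi)_{L^2}=-(g,\varphi)_{L^2}-(D\Lambda f,\Lambda\varphi)_{L^2}$
for all $\varphi\in V$. By the Riesz theorem, $\cA$ has a bounded inverse. Hence
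$\varepsilon-\cA$ is onto for small $\varepsilon>0$, and the Lumer--Phillips
theorem applies \cite[Section 1.4]{P}.
\end{proof}

\begin{thm}\label{T1}
Assume \eqref{D}, with the damping in the beam. There is $M>0$ such that
\[
\|\e^{t\cA_1}U_0\|\leq\frac{M}{(1+t)^{4/3}}\,\|U_0\|_{\cD(\cA_1)}
\qquad\text{for all } U_0\in\cD(\cA_1),\ t\geq0 .
\]
Exponential stability fails for $\e^{t\cA_1}$.
\end{thm}

\begin{thm}\label{T2}
Assume \eqref{D}, with the damping in the string. There is $M>0$ such that
\[
\|\e^{t\cA_2}U_0\|\leq\frac{M}{(1+t)^{2}}\,\|U_0\|_{\cD(\cA_2)}
\qquad\text{for all } U_0\in\cD(\cA_2),\ t\geq0 .
\]
Exponential stability fails for $\e^{t\cA_2}$.
\end{thm}

Apart from textbook facts, we use only \cite[Theorem 2.4]{BT}: \emph{if $\cA$
generates a bounded $C_0$-semigroup on a Hilbert space, $i\R\subset\rho(\cA)$ and
$\gamma>0$, then}
\begin{equation}\label{BT}
\|(i\lambda-\cA)^{-1}\|=O(|\lambda|^{\gamma})\ \ (|\lambda|\to\infty)
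\quad\Longleftrightarrow\quad
\|\e^{t\cA}\cA^{-1}\|=O(t^{-1/\gamma})\ \ (t\to\infty).
\end{equation}

\section{Estimates common to both systems}\label{s3}

By Proposition~\ref{wp} we can fix $\lambda_0>0$ with
$i[-\lambda_0,\lambda_0]\subset\rho(\cA)$. From now on $\lambda\geq\lambda_0$ and
$U=(u,v)\in\cD(\cA)$ are arbitrary, and
\[
F=(f,g)=(i\lambda-\cA)U,\qquad k=\sqrt\lambda,\qquad
\delta=\|F\|^{1/2}\|U\|^{1/2}+\|F\| .
\]
The constants implied by $\lesssim$ and $O(\cdot)$ are independent of $\lambda$
and $U$. In components,
\begin{equation}\label{res}
v=i\lambda u-f,\qquad \sigma'=i\lambda v-g\ \text{ on } S,\qquad
\sigma''=g-i\lambda v\ \text{ on } B .
\end{equation}
The functions $v$ and $\sigma$ lie in $H^1(S)$ and in $H^2(B)$. They are
therefore continuous across $\alpha$ and $\beta$, and so are $v'$ and $\sigma'$
in Case 1.

\subsection{The damped interval}

By \eqref{diss}, $c_0\|\Lambda v\|_{L^2(I)}^2\leq\re\langle F,U\rangle\leq\delta^2$.
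Since $i\lambda\Lambda u=\Lambda v+\Lambda f$ and $D$ is bounded,
\begin{equation}\label{L2}
\|\Lambda v\|_{L^2(I)}+\|\Lambda u\|_{L^2(I)}+\|\sigma\|_{L^2(I)}\lesssim\delta .
\end{equation}

\begin{lem}\label{damped}
Uniformly on $[\alpha,\beta]$,
\begin{align}
|\sigma'|&\lesssim\lambda^{3/8}\delta,\qquad |v|\lesssim\lambda^{-3/8}\delta,\qquad
|v'|\lesssim\lambda^{-1/8}\delta&&\text{in Case 1},\label{tr1}\\
|\sigma|&\lesssim\lambda^{1/4}\delta,\qquad |v|\lesssim\lambda^{-1/4}\delta
&&\text{in Case 2}.\label{tr2}
\end{align}
\end{lem}

\begin{proof}
Let $m=2$ in Case 1 and $m=1$ in Case 2. On $I$ we have $\Lambda v=v^{(m)}$ and
$(-1)^m\sigma^{(m)}=g-i\lambda v$. Let $G$ be the $m$-fold integral of $g$ from
$\alpha$, so that $|G^{(j)}|\lesssim\delta$ for $j<m$. The function
$w=G-(-1)^m\sigma$ satisfies $w^{(m)}=i\lambda v$. Hence $w\in H^{2m}(I)$ and, by
\eqref{L2},
\[
\|w\|_{L^2(I)}\lesssim\delta,\qquad \|w^{(2m)}\|_{L^2(I)}\lesssim\lambda\delta .
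\]
Sobolev's inequality on $(0,1)$, rescaled to the subintervals of $I$ of length
$h\leq|I|$, reads
\[
h^{j+1/2}\max_{[\alpha,\beta]}|w^{(j)}|\leq
C\big(\|w\|_{L^2(I)}+h^{2m}\|w^{(2m)}\|_{L^2(I)}\big),\qquad 0\leq j<2m,
\]
with an absolute constant $C$. Taking $h=|I|(\lambda_0/\lambda)^{1/(2m)}$ gives
$|w^{(j)}|\lesssim\lambda^{(2j+1)/(4m)}\delta$. The lemma follows, because
$|\sigma^{(m-1)}|\leq|w^{(m-1)}|+|G^{(m-1)}|$ and $|v^{(j)}|=|w^{(m+j)}|/\lambda$.
\end{proof}

\subsection{The undamped intervals}

A solution of $y'=\zeta y+p$ on an interval $J$, with $\zeta\in\mathbb C$, satisfies
\begin{equation}\label{duh}
y(x)=\e^{\zeta(x-x_0)}y(x_0)+\int_{x_0}^x\e^{\zeta(x-s)}p(s)\,\ud s .
\end{equation}
In particular,
\begin{equation}\label{prop}
|y(x)|\leq|y(x_0)|+\|p\|_{L^1(J)}\qquad\text{whenever }(x-x_0)\re\zeta\leq0 .
\end{equation}
In the next two lemmas, values at the endpoints of $J$ are taken from inside $J$.

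\begin{lem}\label{string}
Let $J\subset S\setminus I$ be an open interval and $x_0$ one of its endpoints. Then
\[
|v|+|\sigma|\lesssim|v(x_0)|+|\sigma(x_0)|+\|F\|\qquad\text{on }\overline J .
\]
\end{lem}

\begin{proof}
On $J$ we have $\sigma=u'$, so \eqref{res} gives
$(v\pm\sigma)'=\pm i\lambda(v\pm\sigma)-f'\mp g$. Apply \eqref{prop}.
\end{proof}

\begin{lem}\label{beam}
Let $J\subset B\setminus I$ be a fixed open interval with endpoints $x_0$ and
$x_1$, in either order, where $x_1\in\partial B$. Then
\[
k|v|+|v'|+k|\sigma|+|\sigma'|\ \lesssim\
R:=k|v(x_0)|+|v'(x_0)|+|\sigma'(x_0)|+\|F\|\qquad\text{on }\overline J .
\]
\end{lem}

\begin{proof}
On $J$ we have $\sigma=u''$, so \eqref{res} gives $v''=ik^2\sigma-f''$ and
$\sigma''=g-ik^2v$. Also $v'(x_1)=0$, since $v\in V$. After a translation and
possibly a reflection, $x_0=0$ and $x_1=r>0$. For $\mu\in\{1,-1,i,-i\}$ set
\begin{equation}\label{modes}
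y_\mu=i\sigma'+i\mu k\sigma+\mu^2v'+\mu^3kv,\qquad\text{so that}\qquad
y_\mu'=\mu k\,y_\mu+ig-\mu^2f'' .
\end{equation}
The $y_\mu$ are the discrete Fourier transform of $(i\sigma',ik\sigma,v',kv)$, so
it suffices to prove that $|y_\mu|\lesssim R$. The condition at $x_1$ becomes
\begin{equation}\label{end}
\sum_\mu\mu^2y_\mu(r)=4v'(r)=0 .
\end{equation}

By the definition of $R$, $y_\mu(0)=i\mu k\sigma(0)+O(R)$. Hence, by \eqref{duh},
$y_\mu(r)=i\mu k\sigma(0)\e^{\mu kr}+O(\e^{kr}R)$. Inserting this in \eqref{end}
we get
\[
2ik\sigma(0)\,(\sinh kr+\sin kr)=O(\e^{kr}R).
\]
The function $\e^{-t}(\sinh t+\sin t)$ is positive for $t>0$ and tends to $1/2$
at infinity, so it has a positive lower bound for $t\geq r\sqrt{\lambda_0}$. Thus
$k|\sigma(0)|\lesssim R$, and $|y_\mu(0)|\lesssim R$ for all $\mu$.

For $\mu\neq1$ we have $\re\mu\leq0$, and \eqref{prop} gives $|y_\mu|\lesssim R$
on $[0,r]$. Then $|y_1(r)|\lesssim R$ by \eqref{end}, and \eqref{prop}, applied
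backwards from $r$, gives $|y_1|\lesssim R$ on $[0,r]$.
\end{proof}

\subsection{From pointwise bounds to decay}

\begin{lem}\label{decay}
Let $\theta>0$. Suppose that $|v|+|\sigma|\lesssim\lambda^\theta\delta$ on
$(S\cup B)\setminus I$, for all $\lambda\geq\lambda_0$ and $U\in\cD(\cA)$. Then
$i\R\subset\rho(\cA)$, and there is $M>0$ such that
\[
\|\e^{t\cA}U_0\|\leq M(1+t)^{-1/(2\theta)}\|\cA U_0\|
\qquad\text{for all } U_0\in\cD(\cA),\ t\geq0 .
\]
\end{lem}

\begin{proof}
Outside $I$ we have $\Lambda u=\sigma$. On $I$, the $L^2$ norms of $\Lambda u$
and $v$ are $O(\delta)$ by \eqref{L2} and Lemma~\ref{damped}. With Young's
inequality,
\[
\|U\|\leq C\lambda^\theta\delta\leq\tfrac12\|U\|+C'\lambda^{2\theta}\|F\| .
\]
So $\|U\|\lesssim|\lambda|^{2\theta}\|(i\lambda-\cA)U\|$ for
$\lambda\geq\lambda_0$ and, by complex conjugation, for $\lambda\leq-\lambda_0$.
The spectrum of $\cA$ lies in the closed left half-plane. An imaginary spectral
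point would thus be a boundary point of the spectrum, hence an approximate
eigenvalue \cite[Proposition IV.1.10]{EN}. The estimate and the choice of
$\lambda_0$ exclude this. Now apply \eqref{BT} with $\gamma=2\theta$.
\end{proof}

\section{Damping in the transversal motion}\label{s4}

We prove the decay estimate of Theorem~\ref{T1}. Apply Lemma~\ref{beam} on
$(0,\alpha)$ with $x_0=\alpha$, and on $(\beta,l)$ with $x_0=\beta$. By
\eqref{tr1}, $R\lesssim\lambda^{3/8}\delta$ both times, so
\begin{equation}\label{case1}
k|v|+|v'|+k|\sigma|+|\sigma'|\lesssim\lambda^{3/8}\delta
\qquad\text{on }\overline B\setminus I .
\end{equation}
In particular, at the junction,
\begin{equation}\label{junction}
|v(l)|\lesssim\lambda^{-1/8}\delta,\qquad
|\sigma_S(l)|=|\sigma_B'(l)|\lesssim\lambda^{3/8}\delta .
\end{equation}
Lemma~\ref{string} with $x_0=l$ then gives $|v|+|\sigma|\lesssim\lambda^{3/8}\delta$
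on $S$. Lemma~\ref{decay} applies with $\theta=3/8$ and yields the rate
$(1+t)^{-4/3}$.\qed

\section{Damping in the longitudinal motion}\label{s5}

We prove the decay estimate of Theorem~\ref{T2}. By \eqref{tr2} and
Lemma~\ref{string} with $x_0=\alpha$ and $x_0=\beta$,
\[
|v|+|\sigma|\lesssim\lambda^{1/4}\delta\qquad\text{on }\overline S\setminus I .
\]
Apply Lemma~\ref{beam} on $B$ with $x_0=l$. Since $v_B'(l)=0$ and
$\sigma_B'(l)=-\sigma_S(l)$,
\[
R=k|v(l)|+|\sigma_S(l)|+\|F\|\lesssim k\lambda^{1/4}\delta .
\]
Hence $|v|+|\sigma|\lesssim\lambda^{1/4}\delta$ on $B$ as well. Lemma~\ref{decay}
applies with $\theta=1/4$ and yields the rate $(1+t)^{-2}$.\qed

\section{Non-exponential stability}\label{s6}

\subsection{A resonant force on the string}\label{force}

Let $J=(l,L)$ and $x_*=l$ in Case 1, and let $J=(0,\alpha)$ and $x_*=\alpha$ in
Case 2. Thus $J$ is an undamped piece of string, and $u$ vanishes at its endpoint
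other than $x_*$. For large integers $n$ take
\[
\lambda=\frac{n\pi}{|J|},\qquad f=0,\qquad g(x)=\chi_J(x)\sin\lambda(x-x_*),\qquad
U=(i\lambda-\cA)^{-1}F,
\]
where $\chi_J$ is the indicator function of $J$. Then $\|F\|^2=|J|/2$ does not
depend on $n$. On $J$ we have $-u''-\lambda^2u=g$ and $g''=-\lambda^2g$, and $g$
vanishes at both endpoints. Multiplying by $g$ and integrating by parts,
\begin{equation}\label{test}
\frac{|J|}{2}=\int_Jg^2\,\ud x=\big|\,[ug']_{\partial J}\big|
=\lambda|u(x_*)|=|v(x_*)| .
\end{equation}
On the other hand $|v(x_*)|\lesssim\lambda^{-1/8}\delta$ in both cases, by
\eqref{junction} and \eqref{tr2}. So $\delta\to\infty$ as $n\to\infty$, and
therefore $\|U\|\to\infty$. The resolvent of $\cA$ is thus unbounded on $i\R$.
For an exponentially stable semigroup it would be bounded there, being the
Laplace transform of the semigroup. This completes the proofs of
Theorems~\ref{T1} and~\ref{T2}.\qed

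\subsection{Optimality of the exponents}

\begin{pro}
For every $D$ satisfying \eqref{D}, the exponents $4/3$ and $2$ in
Theorems~\ref{T1} and~\ref{T2} cannot be increased.
\end{pro}

\begin{proof}
Let $\theta=3/8$ in Case 1 and $\theta=1/4$ in Case 2, and keep $U$ and $F$ from
Section~\ref{force}. It suffices to show that
$|v(x_*)|\lesssim\lambda^{-\theta}\delta$ along an infinite sequence of $n$.
Indeed, \eqref{test} then gives $\|U\|\gtrsim\lambda^{2\theta}$ for large $n$ in
this sequence, and \eqref{BT} excludes every decay exponent larger than
$1/(2\theta)$. In Case 2 the required bound is \eqref{tr2}.

In Case 1 put $r=l-\beta$. The numbers $k=(n\pi/|J|)^{1/2}$ tend to infinity with
gaps $O(1/k)$, so $\e^{ikr}=i+O(1/k)$ along an infinite sequence of $n$. On
$[\beta,l]$ the functions $y_\mu$ of \eqref{modes} are $O(\lambda^{3/8}\delta)$ by
\eqref{case1}, and $y_\mu(l)=\e^{\mu kr}y_\mu(\beta)$ because $F$ vanishes there.
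Up to errors $O(\lambda^{3/8}\delta/k)$, we therefore have
\[
y_1(\beta)=y_{-1}(l)=0,\qquad y_{\pm i}(l)=\pm i\,y_{\pm i}(\beta).
\]
Insert these relations in the identities
\begin{align*}
4(kv-v')&=-2y_{-1}+(1+i)y_i+(1-i)y_{-i}&&\text{at } x=l,\\
4(kv+v')&=2y_1+i(1+i)y_i-i(1-i)y_{-i}&&\text{at } x=\beta .
\end{align*}
As $v_B'(l)=0$, we obtain
$kv(l)=kv(\beta)+v'(\beta)+O(\lambda^{-1/8}\delta)$. By \eqref{tr1},
$|v(l)|\lesssim\lambda^{-3/8}\delta$.
\end{proof}

\end{document}
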